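# Sharp Time-Uniform Error Bounds for Kernel Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connault (2018) bounds the error of kernel filtering, uniformly in time, by a multiple of $\epsilon^{\alpha/(1+\alpha)}$, where $\epsilon$ is the error in the approximate measurement kernel and $\alpha\in(0,1]$ is a smoothness index. This paper shows that the mean error is $O(\epsilon^{(\alpha+1/2)/(1+\alpha)})$, uniformly in time and for every $\alpha\ge0$, and that no procedure with the same inputs has a better exponent. The assumptions on the model are weaker: (1) almost sure bounds become moment bounds, (2) smoothness is used only along the true filter, and is not needed for consistency, (3) the filter needs to forget only on average. The pathwise bound is also sharpened, to the optimal exponent $(\alpha+1/4)/(1+\alpha)$ for one-dimensional Sobolev kernels.

## 1 Introduction

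In a hidden Markov model with state $X_t$ and measurement $Y_t$, the nonlinear filter $\mu_t$ is the law of $X_t$ given $Y_{1:t}$. Kernel filtering (Connault, 2018) approximates $\mu_t$ using only simulations from the model. It replaces the transition and measurement kernels by matrices, with errors $\epsilon_1$ and $\epsilon_2$ in a reproducing kernel norm, and it replaces Bayes' rule by a regularized linear system.

Connault's Theorem 1 is the almost sure bound
$$\|\hat\mu_t-\mu_t\|\le C\left(\epsilon_1+\epsilon_2^{\frac{\alpha}{1+\alpha}}+\epsilon_3+\rho^t\epsilon_0\right),\qquad 0<\alpha\le1, \tag{1}$$
where $\epsilon_3$ is a projection error for the data and $\epsilon_0$ is the initial error. The assumptions behind (1) must hold with the same constants on almost every data path, which rules out Gaussian measurement noise. Connault expects good behavior on average and leaves that question open.

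This paper answers it. Under moment versions of those assumptions, Theorem 1 gives
$$\mathbb E\|\hat\mu_t-\mu_t\|\le C\left(\epsilon_1+\epsilon_2^{\frac{\alpha+1/2}{1+\alpha}}+\rho^t\epsilon_0\right),\qquad 0\le\alpha<\infty. \tag{2}$$

| $\alpha$ | $0$ | $1/4$ | $1/2$ | $1$ | $\to\infty$ |
|---|---|---|---|---|---|
| exponent in (1) | not covered | $1/5$ | $1/3$ | $1/2$ | $1/2$ |
| exponent in (2) | $1/2$ | $3/5$ | $2/3$ | $3/4$ | $\to1$ |

For $\alpha\le1/2$ the algorithm and its bandwidth are Connault's. For larger $\alpha$ the linear solve is repeated a fixed number of times. Theorem 2 shows that the same algorithm satisfies a sharper form of (1), and Theorem 3 gives matching lower bounds.

The main difficulty is that smoothness is assumed for the posterior under the *true* predictive law, while the algorithm conditions under a *computed* one. The computed law is atomic, and its posterior may be rougher. Treating the gap between the two laws as additional input noise would lower the exponent at every period. Instead we split the posterior in two parts. The first is the true posterior, which is recovered at the optimal rate. The second is proportional to the current filtering error, and is recovered with a relative error that tends to zero at no particular rate. Forgetting absorbs that second error.

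Kernel embeddings of measures go back to Guilbart (1979). Kernel Bayes updates are analyzed by Fukumizu et al. (2013), Kanagawa et al. (2016) and Xu et al. (2022), without time-uniform rates. For a single conditioning, Li et al. (2022) obtain optimal rates from independent samples, and Hagemann et al. (2023) bound mean posterior errors by a power of the joint embedding error. Time-uniform bounds exist for transport filters under uniform geometric stability (Al-Jarrah et al., 2025) and for closed-form filters under mixing (Cantelobre et al., 2024). González et al. (2026) and Del Moral and Gerber (2026) propagate local errors given in total variation or Kolmogorov norm; they do not address the recovery of a Bayes step from a weakly approximated measurement kernel. Several of our tools are classical: iterated Tikhonov regularization (Engl et al., 1996), the gain of half a power in $L^2$ (Caponnetto and De Vito, 2007), the telescoping of local errors (Del Moral and Guionnet, 2001), and contraction in mean (McDonald and Yüksel, 2020). To my knowledge, Lemma 1 and the three theorems are new.

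## 2 Kernel Filtering

The spaces $E_x,E_y$ are Polish. The state has transition kernel $A(x,dx')$ and the measurement kernel is $B(x,dy)$. We write $\eta_t=\mu_{t-1}A$ and $\mathcal F_t=\sigma(Y_{1:t})$.

Let $H_x,H_y$ be the reproducing kernel Hilbert spaces of continuous kernels bounded by $1$. A finite measure $\mu$ is identified with its embedding, defined by $\langle\mu,f\rangle=\int f\,d\mu$. Probability measures then have norm at most $1$. Following Connault, we require three properties of both spaces:

- the embedding is injective on probability measures;
- the constants belong to the space;
- $\|fg\|\le M\|f\|\,\|g\|$ for some $M$.

Elements $F$ of $\mathcal H=H_y\otimes H_x$ are viewed as functions from $E_y$ to $H_x$, and $\|F(y)\|\le\|F\|$. The covariance operator of a finite positive measure $P$ on $E_y$ is defined by $\langle D_Pf,g\rangle=\int fg\,dP$. It acts on $\mathcal H$ as $D_P\otimes I$, and
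$$0\le D_P\le P(E_y)I,\qquad \|D_P-D_{P'}\|\le M\|P-P'\|.$$

The pre-data stage chooses finite grids $(x_i)$ and $(y_j)$. Let $\mathcal C$ be the set of probability measures on $(x_i)$. The stage returns stochastic matrices $\hat A,\hat B$, whose rows $\hat a_i,\hat b_i$ are probability measures on the two grids. We treat them as fixed. The filter starts from an $\mathcal F_1$-measurable $\hat\mu_1\in\mathcal C$. The input errors are:

**(B1)** $\max_i\|A(x_i,\cdot)-\hat a_i\|\le\epsilon_1$.

**(B2)** $\max_i\|B(x_i,\cdot)-\hat b_i\|\le\epsilon_2$, where $0<\epsilon_2\le1$.

**(B3)** $\|\hat\mu_1-\mu_1\|\le\epsilon_0$ almost surely.

The post-data stage has a bandwidth $\tau>0$ and an integer parameter $m\ge1$. For $\xi=\sum_i\xi^i\delta_{x_i}\in\mathcal C$, let $\hat J=\sum_i\xi^i\,\hat b_i\otimes\delta_{x_i}$, and let $\hat D$ be the covariance operator of $\sum_i\xi^i\hat b_i$. Define
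$$F_0=0,\qquad(\hat D+\tau)F_j=\hat J+\tau F_{j-1},\qquad\hat Q_\xi=F_m. \tag{3}$$
With $\Pi$ the nearest-point projection of $H_x$ onto $\mathcal C$, the recursion is
$$\xi_t=\hat\mu_{t-1}\hat A,\qquad\hat\mu_t=\Pi\,\hat Q_{\xi_t}(Y_t).$$

```
for t = 2:T
  ξ = μ̂[t-1] * Â
  J = diagm(ξ) * B̂
  D = diagm(ξ * B̂)
  Z = 0
  for j = 1:m
    Z = (J + τ Z) * (gram(ygrid,ygrid) * D + τ I)^{-1}
  end
  μ̂[t] = Π(Z * gram(ygrid,Y[t]))
end
```

For $m=1$ this is Connault's Algorithm 1 with Dirac bases. That algorithm leaves the simplex normalization unspecified, and we take it to be $\Pi$.

## 3 Theory: Accuracy of Kernel Filtering

Section 3.1 treats one Bayes step, section 3.2 gives the main theorem, and section 3.3 gives pathwise and lower bounds. Proofs not given here are in section 5. Constants $C$ may change from line to line. They depend on the model, the kernels, $m$ and the constants in the assumptions, but never on $t$, $\tau$, the grids or the input errors.

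### 3.1 Kernel disintegrations at a perturbed prior

We assume throughout:

**(B4)** $B(x,dy)=b(x,y)\lambda(dy)$, where for every $y$ the function $b_y=b(\cdot,y)$ is in $H_x$ and has positive infimum. The ratio $\kappa(y)=\|b_y\|/\inf_x b_y(x)$ satisfies $\mathbb E\,\kappa(Y_1)^4<\infty$.

We move the factor $\inf_xb_y(x)$ from $b$ into $\lambda$, so that $\inf_xb_y(x)=1$ and $\kappa(y)=\|b_y\|$. For a prior $\eta$, put $p_\eta(y)=\langle\eta,b_y\rangle$. Then
$$1\le p_\eta\le\kappa,\qquad|p_\eta-p_\xi|\le\kappa\,\|\eta-\xi\|,\qquad\int\kappa^4d\lambda<\infty. \tag{4}$$

Let $Q_\eta(y)\in H_x$ be the exact posterior $b_y\eta/p_\eta(y)$, and let $D_\eta$ be the covariance operator of $p_\eta\lambda$. For $U:E_y\to H_x$ write
$$\|U\|_\lambda^2=\int\|U\|^2d\lambda,\qquad\|U\|_\eta^2=\int\|U\|^2p_\eta\,d\lambda,$$
so that $\|U\|_\lambda\le\|U\|_\eta$. For $f\in H_x$,
$$\langle Q_\xi(y)-Q_\eta(y),f\rangle=\frac{\langle\xi-\eta,b_yf\rangle-\langle\xi-\eta,b_y\rangle\langle Q_\eta(y),f\rangle}{p_\xi(y)}, \tag{5}$$
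and hence
$$\|Q_\xi(y)-Q_\eta(y)\|\le(M+1)\kappa(y)\|\xi-\eta\|. \tag{6}$$

**Definition 1.** A prior $\eta$ is *$(\alpha,w)$-smooth* if $Q_\eta=D_\eta^\alpha W$, $\lambda$-almost everywhere, for some $W\in\mathcal H$ with $\|W\|\le w$. Here $D_\eta^0=I$.

This is Connault's smoothness condition, since the norm of $\mathcal H$ is the Hilbert–Schmidt norm.

In the next lemma the algorithm works at $\xi$, while the smoothness and the data both come from $\eta$.

**Lemma 1: Error of a Bayes step.** *Assume (B2) and (B4). For $\xi\in\mathcal C$ let $N_\xi(y)=\Pi\hat Q_\xi(y)-Q_\xi(y)$.*

*(i) There is a function $\omega_*$, with $\omega_*(\tau)\to0$ as $\tau\to0$, such that $\|N_\xi\|_\eta\le\omega_*(\tau)$ for every prior $\eta$ whenever $\epsilon_2\le\tau\le1$.*

*(ii) Let $\alpha\ge0$, $m\ge\alpha+1/2$ and $\tau=\epsilon_2^{1/(1+\alpha)}$. For each $\delta\in(0,1]$ there is $C_\delta$ such that, for every $(\alpha,w)$-smooth $\eta$,*
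$$\|N_\xi\|_\eta\le\delta\,\|\xi-\eta\|+C_\delta(1+w)^{4\alpha+2}\,\tau^{\alpha+1/2}.$$

*Neither $\omega_*$ nor $C_\delta$ depends on $\xi,\eta,w,\epsilon_2$ or the output of the pre-data stage.*

### 3.2 Accuracy on average

Write $\Phi_y(\mu)=Q_{\mu A}(y)$ for the exact update and $\Phi_{y_{1:L}}=\Phi_{y_L}\circ\dots\circ\Phi_{y_1}$. Let $\mathbb E_\mu$ denote expectation when $X_1\sim\mu A$.

**Theorem 1: Time-uniform mean error bounds.** *Fix $r\in[1,2]$ and put $u_t=(\mathbb E\|\hat\mu_t-\mu_t\|^r)^{1/r}$. Assume (B1–4) and:*

**(B5)** *There are $c_A$, $L\ge1$ and $\theta<1$ such that, for all probability measures $\mu,\mu'$,*
$$\|\mu A-\mu'A\|\le c_A\|\mu-\mu'\|,\qquad\left(\mathbb E_\mu\|\Phi_{Y_{1:L}}(\mu)-\Phi_{Y_{1:L}}(\mu')\|^r\right)^{1/r}\le\theta\|\mu-\mu'\|.$$

*Then there are $C$ and $\rho<1$ such that the following hold for all $t$.*

*(i) If $\epsilon_2\le\tau\le1$, then $u_t\le C(\epsilon_1+\omega_*(\tau)+\rho^t\epsilon_0)$.*

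*(ii) Suppose in addition that, for some $\alpha\ge0$:*

**(B6)** *For $t\ge2$, $\eta_t$ is almost surely $(\alpha,w_t)$-smooth, where $w_t$ is $\mathcal F_{t-1}$-measurable and $\sup_t\mathbb E\,w_t^{r(4\alpha+2)}<\infty$.*

*If $m\ge\alpha+1/2$ and $\tau=\epsilon_2^{1/(1+\alpha)}$, then*
$$u_t\le C\left(\epsilon_1+\epsilon_2^{\frac{\alpha+1/2}{1+\alpha}}+\rho^t\epsilon_0\right).$$

*Proof.* Write $[Z]=(\mathbb E\|Z\|^r)^{1/r}$. We first bound the local error $d_t=\hat\mu_t-\Phi_{Y_t}(\hat\mu_{t-1})$, and then propagate it over blocks of length $L$.

By (B1), $\|\xi_t-\hat\mu_{t-1}A\|\le\epsilon_1$. With (6) and (B5) this gives
$$\|d_t\|\le\|N_{\xi_t}(Y_t)\|+(M+1)\kappa(Y_t)\epsilon_1,\qquad\|\xi_t-\eta_t\|\le\epsilon_1+c_A\|\hat\mu_{t-1}-\mu_{t-1}\|.$$
Given $\mathcal F_{t-1}$, the variable $Y_t$ has law $p_{\eta_t}\lambda$. Since $r\le2$,
$$\mathbb E\left(\|N_{\xi_t}(Y_t)\|^r\mid\mathcal F_{t-1}\right)\le\|N_{\xi_t}\|_{\eta_t}^r,\qquad\mathbb E\left(\kappa(Y_t)^r\mid\mathcal F_{t-1}\right)\le\int\kappa^3d\lambda. \tag{7}$$
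Fix $\delta\in(0,1]$, to be chosen below. Lemma 1, used with $\delta/(1+c_A)$ in case (ii), yields
$$[d_t]\le\delta u_{t-1}+z. \tag{8}$$
Here $z=C(\epsilon_1+\omega_*(\tau))$ in case (i), and $z=C_\delta(\epsilon_1+\tau^{\alpha+1/2})$ in case (ii) by (B6).

By (6), (7) and (B5), there is $K\ge1$ such that
$$[\Phi_{Y_t}(\mu)-\Phi_{Y_t}(\mu')]\le K[\mu-\mu']$$
for all $\mathcal F_{t-1}$-measurable probability measures $\mu,\mu'$. With (8) we get $u_t+z\le(K+2)(u_{t-1}+z)$. Put $K'=LK^L(K+2)^L$, which does not depend on $\delta$. Telescoping over one block,
$$\left[\hat\mu_{s+L}-\Phi_{Y_{s+1:s+L}}(\hat\mu_s)\right]\le\sum_{j=1}^LK^{L-j}[d_{s+j}]\le K'(\delta u_s+2z).$$
Given $\mathcal F_s$, the next $L$ observations have the law that appears in (B5) with $\mu=\mu_s$. Therefore
$$u_{s+L}\le(\theta+K'\delta)u_s+2K'z.$$
Choose $\delta=(1-\theta)/(2K')$. Iterate over the blocks, and use the one-step inequality for the last incomplete block. This gives $u_t\le C(z+\rho^t\epsilon_0)$ with $\rho=((1+\theta)/2)^{1/L}$. □

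Some comments compare the theorem with Connault's, whose assumptions are labelled (A1–8).

*Assumptions.* Conditions (B1–3) are (A1), (A2) and (A4) for Dirac bases. Assumption (A3) and the term $\epsilon_3$ are dropped. Assumption (A6) is (B4) with $\kappa$ bounded, and (A5) is (B6) with $w_t$ bounded and $0<\alpha\le1$.

Assumptions (A7–8) are used, through Connault's Lemma 17, to obtain the pathwise contraction
$$\|\Phi_{y_{1:n}}(\mu)-\Phi_{y_{1:n}}(\mu')\|\le c\rho^n\|\mu-\mu'\|\quad\text{for all }n,\ y_{1:n},\ \mu,\ \mu'. \tag{9}$$
(The operator norm in (A8) must be read on measures of mass zero, since Markov kernels fix constants.) Clearly (9) implies the second half of (B5). For the first half, (A7) gives $\|Ab_y\|\le c_p\inf_xAb_y(x)$. The identity $\mu A=\int\Phi_y(\mu)\langle\mu,Ab_y\rangle\,d\lambda$ then allows $c_A=c\rho+c_p$. So (2) holds under Connault's assumptions on the model, even in mean square.

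*Size of the gain.* Take the Laplace kernel $e^{-|y-y'|}$ on $[0,1]$ and a bounded predictive density for $Y_t$. Assumption (A5) implies $1\in\operatorname{Ran}D^\alpha$, so $|\langle1,f\rangle|\le C\|D^\alpha f\|$. For this kernel $2\langle1,f\rangle=f(0)+f(1)+\int_0^1f$. For $f=(1-y/h)_+$ and $\alpha\le1/2$ we get
$$\tfrac12\le C\|f\|^{1-2\alpha}\|D^{1/2}f\|^{2\alpha}\le Ch^{2\alpha-1/2}.$$
Letting $h\to0$ forces $\alpha\le1/4$. The exponent in (1) is then at most $1/5$, whereas the exponent in (2) is at least $1/2$.

*Other bases.* If $\mathcal C$ is the convex hull of general probability measures $\nu_i$, an exact Bayes step can leave $\mathcal C$. Suppose that $\operatorname{dist}(Q_{\nu_i}(y),\mathcal C)\le\kappa(y)\epsilon'$ for all $i,y$. The same bound then holds for mixtures, by convexity. Under (A1–2) the proofs apply to $N_\xi=\Pi\hat Q_\xi-\Pi Q_\xi$, with $\epsilon_1+\epsilon'$ in place of $\epsilon_1$. The proof of (1) does not account for normalization, which is where this term arises.

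*Limits.* The constant $C$ is not explicit, because Lemma 4 below has no rate. Also, (B4) allows Gaussian noise on a bounded signal but, like (A6), excludes the linear Gaussian model on $\mathbb R$.

Connault's sufficient condition for stability includes a two-sided mixing bound on $A$. For (B5), a smooth transition density and ergodicity are enough.

**Lemma 2: Ergodic signals.** *Assume (B4). Let $A(x,dx')=a(x,x')\vartheta(dx')$ with $\int\|a(\cdot,x')\|_{H_x}\vartheta(dx')<\infty$. If $A$ is aperiodic and positive Harris recurrent, then (B5) holds with $r=1$.*

### 3.3 Pathwise accuracy and optimality

Connault states (A5) at $\eta_t$, but the proof of (1) applies it at the computed prior $\xi_t$. Theorem 1 needs it only at $\eta_t$. When it does hold at $\xi_t$, the pathwise bound can be improved as well. Let $D_\lambda$ be the covariance operator of the normalized measure $\lambda$, and put
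$$\ell_\tau(y)=\sqrt\tau\,\|(D_\lambda+\tau)^{-1/2}\delta_y\|.$$

**Theorem 2: Pathwise bounds.** *Assume (B1–4) with $\kappa$ bounded, assume (9), and suppose that every $\xi_t$ is almost surely $(\alpha,c_W)$-smooth. Take $m\ge\alpha+1/2$ and $\tau=\epsilon_2^{1/(1+\alpha)}$. Then almost surely, for all $t$,*
$$\|\hat\mu_t-\mu_t\|\le C\left(\epsilon_1+\epsilon_2^{\frac\alpha{1+\alpha}}\sum_{s=2}^t\rho^{t-s}\ell_\tau(Y_s)+\rho^t\epsilon_0\right).$$
*We always have $\ell_\tau\le1$, and $\ell_\tau\to0$ on the support of $\lambda$ as $\tau\to0$. If $H_y$ is the Sobolev space $W^{1,2}$ of a compact interval or a circle, and $\lambda$ dominates a positive multiple of Lebesgue measure, then the middle term is $O(\epsilon_2^{(\alpha+1/4)/(1+\alpha)})$.*

For the lower bounds, let $E_x=\{-1,1\}$ with kernel $1_{x=x'}$. Let $E_y=\mathbb R/\mathbb Z$ with kernel $\sum_{n\in\mathbb Z}\sigma_ne^{2\pi in(y-y')}$, where the $\sigma_n\propto(1+n^2)^{-1}$ sum to one. Then $H_y=W^{1,2}$.

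The states are independent and uniform, and $B(x,dy)=(1+xv(y))\,dy$. The function $v$ ranges over the class $\mathcal V_\alpha$ of continuous functions with
$$\int v=0,\qquad\|v\|_\infty\le\tfrac12,\qquad\sum_n|\hat v(n)|^2\sigma_n^{-1-2\alpha}<\infty, \tag{10}$$
where $\hat v(n)$ are the Fourier coefficients. We take $\hat A=A$ and $\hat\mu_1$ uniform.

These models satisfy the assumptions of both theorems. Indeed $\kappa\le4$, and the filter forgets in one step. Moreover $\xi_t=\eta_t$ is uniform, so $D_{\eta_t}$ multiplies the $n$th Fourier coefficient by $\sigma_n$. The posterior is $\frac12(\delta_1+\delta_{-1})+\frac12v(y)(\delta_1-\delta_{-1})$, so (10) gives smoothness of order $\alpha$.

A *procedure* is any rule that maps a finitely supported $\hat B$ and a number $\epsilon_2$ to measurable, probability-valued functions $\hat\mu_t(Y_{1:t})$, $t\ge1$. It may use $A$ and $\alpha$, and need not be recursive.

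**Theorem 3: Optimality.** *Fix $\alpha\ge0$, a procedure, and a positive function $\psi(\epsilon)=o(\epsilon^\gamma)$, where $\gamma=\frac{\alpha+1/2}{1+\alpha}$. There are a single $v\in\mathcal V_\alpha$ and inputs $\hat B_j$, satisfying (B2) with $\epsilon_2=\epsilon^{(j)}\to0$, such that the procedure run on $(\hat B_j,\epsilon^{(j)})$ has*
$$\limsup_{t\to\infty}\mathbb E\|\hat\mu_t-\mu_t\|\ge j\,\psi(\epsilon^{(j)})\qquad\text{for every }j.$$
*The same holds with the essential supremum in place of $\mathbb E$ and with $\gamma=\frac{\alpha+1/4}{1+\alpha}$.*

So neither exponent can be raised, even with model-dependent constants. This concerns inputs known only to satisfy (B2), as in (1). It does not restrict what can be gained from further knowledge of how $\hat B$ was produced.

## 4 Example: A Bounded State Measured with Gaussian Noise

Let $E_x=[0,1]$ with the Laplace kernel, so that $H_x=W^{1,2}$. Suppose the transition density $a$ is $C^1$ on $[0,1]^2$, with $a(x,0)>0$ and $a(x,1)>0$ for all $x$. It may vanish elsewhere. Let $Y_t=X_t+\mathcal N(0,1)$. On $E_y=\mathbb R$ use the kernel $e^{-|\phi(y)-\phi(y')|}$, where $\phi(y)=\int_0^y(1+|s|)^{-3/2}ds$. This is the Laplace kernel of a bounded interval after a change of variable.

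We have $e^{|y-1/2|}\le\kappa(y)\le C(1+|y|)e^{|y|}$. Thus (A6) fails and (B4) holds. The chain satisfies a Doeblin condition, so Lemma 2 gives (B5).

It remains to check (B6) with $\alpha=0$. Every $\eta=\mu A$ has a density that is bounded above, and bounded below near $0$ and $1$, uniformly in $\mu$. For $y\ge1$, the posterior density of $Z=1-X$ is therefore at most $Cye^{-yz}$. The derivative $Q_\eta'(y)$ is the posterior covariance of $\delta_X$ and $X$, and $\|\delta_X-\delta_1\|^2\le2Z$. Hence
$$\|Q_\eta'(y)\|^2\le2\,\mathbb E(Z\mid y)\,\mathbb E(Z^2\mid y)\le Cy^{-3}.$$
The same argument at the endpoint $0$ covers $y\le-1$, and $Q_\eta'$ is bounded in between. It follows that
$$\|Q_\eta\|_{\mathcal H}^2\le C\left(1+\int\|Q_\eta'(y)\|^2(1+|y|)^{3/2}dy\right)\le C.$$
The original algorithm, with $m=1$ and $\tau=\epsilon_2$, therefore satisfies
$$\mathbb E\|\hat\mu_t-\mu_t\|\le C(\epsilon_1+\sqrt{\epsilon_2}+\rho^t\epsilon_0).$$

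## 5 Proofs

### 5.1 Proofs for section 3.1

Write $e=\|\xi-\eta\|$ and $R_\eta=\tau(D_\eta+\tau)^{-1}$. For $G\in\mathcal H$ we have $\|G\|_\eta=\|D_\eta^{1/2}G\|$. By spectral calculus, for $j\ge1$ and $m\ge\alpha+1/2$,
$$\|R_\eta^jG\|_\eta\le\sqrt\tau\|G\|,\qquad\|(D_\eta+\tau)^{1/2}R_\eta^mD_\eta^\alpha\|\le\tau^{\alpha+1/2}. \tag{11}$$
For bounded measurable $U:E_y\to H_x$ and any two priors,
$$\|\kappa U\|_\lambda\le C(\|U\|_\infty\|U\|_\lambda)^{1/2},\qquad\|U\|_\xi\le\|U\|_\eta+e\|\kappa U\|_\lambda. \tag{12}$$
The first inequality is Cauchy–Schwarz with $\int\kappa^4d\lambda<\infty$. The second follows from $\|U\|_\xi^2\le\|U\|_\eta^2+e\|\kappa U\|_\lambda\|U\|_\xi$, which is a consequence of (4).

Lemma 1 rests on three lemmas. The first handles the error in $\hat B$. Put $|V|^2=\|V\|_\xi^2+\tau\|V\|^2$.

**Lemma 3: Perturbed disintegrations.** *If $\xi\in\mathcal C$ and $\epsilon_2\le\tau$, then for every $G\in\mathcal H$,*
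$$|\hat Q_\xi-G+R_\xi^mG|\le C\left(\|Q_\xi-G\|_\xi+\epsilon_2\tau^{-1/2}(1+\|G\|)\right).$$

*Proof.* Write $D=D_\xi$. Let $J\in\mathcal H$ embed $\xi(dx)B(x,dy)$, so that $\langle J,V\rangle=\int\langle Q_\xi,V\rangle p_\xi\,d\lambda$. By (B2), $\|\hat J-J\|\le\epsilon_2$ and $\|\hat D-D\|\le M\epsilon_2\le M\tau$. In particular $|V|^2\le(1+M)\langle(\hat D+\tau)V,V\rangle$.

Put $G_j=G-R_\xi^jG$. Then $\|G_j\|\le\|G\|$ and $(D+\tau)G_j=DG+\tau G_{j-1}$. By (3), the difference $V_j=F_j-G_j$ satisfies $V_0=0$ and
$$(\hat D+\tau)V_j=(\hat J-J)-(\hat D-D)G_j+(J-DG)+\tau V_{j-1}.$$
Take the inner product with $V_j$. Using $\|V\|\le\tau^{-1/2}|V|$ and $|\langle J-DG,V\rangle|\le\|Q_\xi-G\|_\xi\,|V|$, we obtain
$$|V_j|\le(1+M)\left(\epsilon_2\tau^{-1/2}(1+M\|G\|)+\|Q_\xi-G\|_\xi+|V_{j-1}|\right).$$
Induction up to $j=m$ finishes the proof. □

The second lemma uses no regularity in $y$. The factor $e$ in its second bound is what allows forgetting to absorb the error.

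**Lemma 4: Uniform approximation of posteriors and their increments.** *There is a function $\omega$, with $\omega(\tau)\to0$ as $\tau\to0$, such that for all priors $\xi,\eta$ and all $\tau\in(0,1]$ there are $G',G''\in\mathcal H$ with*
$$\|Q_\xi-G'\|_\xi+\sqrt\tau\|G'\|\le\omega(\tau),\qquad\|Q_\xi-Q_\eta-G''\|_\xi+\sqrt\tau\|G''\|\le\omega(\tau)\,e.$$

*Proof.* First, $H_y$ is dense in $L^2(\kappa\lambda)$. If $g$ is orthogonal to $H_y$, the signed measure $g\kappa\lambda$ has mass zero and embedding zero. It then vanishes by injectivity.

If $e=0$ take $G''=0$. Otherwise let $U$ be either $Q_\xi$ or $(Q_\xi-Q_\eta)/e$. In both cases $\|U(y)\|\le(M+1)\kappa(y)$. We claim that for each $K$ there is $L_K$, independent of $\xi$ and $\eta$, such that
$$\|U(y)-U(y')\|\le L_K\|b_y-b_{y'}\|\quad\text{when }\kappa(y),\kappa(y')\le K. \tag{13}$$
For posteriors, the identity
$$\langle Q_\eta(y)-Q_\eta(y'),f\rangle=\frac1{p_\eta(y)}\int(b_y-b_{y'})\left(f-\langle Q_\eta(y'),f\rangle\right)d\eta$$
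gives the constant $2$. For increments, use (5) with $\|f\|\le1$. Its numerator is bounded by $(M+1)Ke$ and is $(M+1+2K)e$-Lipschitz in $b_y$. The factor $1/p_\xi(y)$ is bounded by $1$ and is $1$-Lipschitz in $b_y$. This proves (13).

Fix $\delta>0$ and choose $K$ with $\int_{\kappa>K}\kappa^3d\lambda<\delta^2$. The space $H_x$ is separable, and $y\mapsto b_y$ is weakly measurable, hence Borel. So there are finitely many disjoint nonempty Borel sets $S_1,\dots,S_n\subset\{\kappa\le K\}$ such that

- $\|b_y-b_{y'}\|\le\delta/L_K$ for $y,y'$ in the same $S_i$;
- the integral of $\kappa^3d\lambda$ outside $\bigcup_iS_i$ is at most $\delta^2$.

Choose $s_i\in S_i$, and $h_i\in H_y$ with $\|h_i-1_{S_i}\|_{L^2(\kappa\lambda)}\le\delta/(nK)$. None of these choices involves $\xi$ or $\eta$.

Put $G=\sum_ih_i\otimes U(s_i)$. Comparing both $U$ and $G$ with $\sum_i1_{S_i}U(s_i)$, and using $p_\xi\le\kappa$, gives
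$$\|U-G\|_\xi\le C\delta,\qquad\|G\|\le\Gamma_\delta:=1+(M+1)K\sum_i\|h_i\|.$$
Take $\omega(\tau)=2\inf_{\delta>0}(C\delta+\sqrt\tau\,\Gamma_\delta)$. □

The third lemma carries the smoothness condition from one covariance operator to another.

**Lemma 5: Change of prior.** *Let $Q=D_\eta^\alpha W$ with $\|W\|\le w$, and let $m\ge\alpha+1/2$. Then*
$$\|R_\xi^mQ\|_\xi\le w\tau^{\alpha+1/2}+Cw\tau^{1/4}e.$$

*Proof.* Put $U_j=R_\eta^jQ$ for $1\le j\le m$. Then $\|U_j\|_\infty\le w$, and $\|U_j\|_\lambda\le w\sqrt\tau$ by (11). So (12) gives $\|\kappa U_j\|_\lambda\le Cw\tau^{1/4}$. By (11) and (12) again,
$$\|U_m\|_\xi\le w\tau^{\alpha+1/2}+Cw\tau^{1/4}e.$$
The resolvent identity $R_\xi-R_\eta=(D_\xi+\tau)^{-1}(D_\eta-D_\xi)R_\eta$ yields
$$R_\xi^mQ-U_m=\sum_{j=1}^mR_\xi^{m-j}(D_\xi+\tau)^{-1}(D_\eta-D_\xi)U_j.$$
Apply $D_\xi^{1/2}$ to the $j$th term and pair it with a unit vector $Z\in\mathcal H$. The result is $\langle(D_\eta-D_\xi)U_j,V\rangle$, where $V=(D_\xi+\tau)^{-1}R_\xi^{m-j}D_\xi^{1/2}Z$. Since $\|V\|_\lambda\le\|V\|_\xi\le1$, (4) gives
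$$|\langle(D_\eta-D_\xi)U_j,V\rangle|\le e\int\kappa\,\|U_j(y)\|\,\|V(y)\|\,d\lambda\le Cw\tau^{1/4}e.$$
Sum over $j$. □

*Proof of Lemma 1.* Since $\xi$ is supported on the grid, $Q_\xi(y)\in\mathcal C$. The projection $\Pi$ is nonexpansive, so $\|N_\xi(y)\|\le\min\{2,\|\hat Q_\xi(y)-Q_\xi(y)\|\}$. By Lemma 3, for every $G\in\mathcal H$,
$$\|N_\xi\|_\xi\le\|R_\xi^mG\|_\xi+C\left(\|Q_\xi-G\|_\xi+\epsilon_2\tau^{-1/2}(1+\|G\|)\right). \tag{14}$$
By (12), with the two priors exchanged,
$$\|N_\xi\|_\eta\le\|N_\xi\|_\xi+Ce\,\|N_\xi\|_\xi^{1/2}. \tag{15}$$
Note that $e\le2$ and $\epsilon_2\tau^{-1/2}\le\sqrt\tau$ in both parts of the lemma.

For (i), take $G=G'$ from Lemma 4. Then (11) and (14) give $\|N_\xi\|_\xi\le C(\omega(\tau)+\sqrt\tau)$. By (15) we may take $\omega_*=C(\omega+\sqrt\tau)^{1/2}$.

For (ii), take $G=D_\eta^\alpha W+G''$. Since $\epsilon_2\tau^{-1/2}=\tau^{\alpha+1/2}$, inequality (14) together with (11) and Lemmas 4 and 5 gives
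$$\|N_\xi\|_\xi\le C\left((1+w)\tau^{\alpha+1/2}+(\omega(\tau)+w\tau^{1/4})e\right).$$
Young's inequality in (15) then gives a constant $C_1$, independent of $\delta$, such that
$$\|N_\xi\|_\eta\le\frac\delta2e+\frac{C_1}\delta\left((1+w)\tau^{\alpha+1/2}+(\omega(\tau)+w\tau^{1/4})e\right).$$
Choose $c_\delta>0$ so small that $(1+w)\tau^{1/4}\le c_\delta$ implies $\omega(\tau)+w\tau^{1/4}\le\delta^2/(2C_1)$. If $(1+w)\tau^{1/4}\le c_\delta$, the claim follows from the last display. Otherwise
$$\|N_\xi\|_\eta\le2\le2\left(\frac{(1+w)\tau^{1/4}}{c_\delta}\right)^{4\alpha+2}=2c_\delta^{-4\alpha-2}(1+w)^{4\alpha+2}\tau^{\alpha+1/2}.\qquad\square$$

### 5.2 Proofs for section 3.2

We use the following case of van Handel (2009, Theorem 5.2), stated in the introduction of that paper. Suppose that the spaces are Polish, the signal is aperiodic and positive Harris recurrent, and the measurement density is strictly positive. Then the filters started from any two priors merge in total variation, almost surely under any initial law.

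*Proof of Lemma 2.* Let $\|\cdot\|_{TV}$ be the total variation norm, equal to $1$ on probability measures. It dominates $\|\cdot\|$.

The map $h\mapsto(x'\mapsto\langle h,a(\cdot,x')\rangle)$ is bounded from $H_x$ to $L^1(\vartheta)$. It is compact, because the Bochner integrable function $x'\mapsto a(\cdot,x')$ is an $L^1$ limit of simple functions. Hence
$$\|\mu A-\mu'A\|_{TV}\le c_A\|\mu-\mu'\|$$
for some $c_A$, and the set $\mathcal K$ of all measures $\mu A$ is relatively compact in total variation.

Let $\mathbb P^\eta$ be the law of the model with $X_1\sim\eta$. Under this law, let $\Xi_L\eta$ be the filter at time $L$ and $q_\eta$ the density of $Y_{1:L}$. Put
$$f_L(\eta,\eta')=\mathbb E^\eta\|\Xi_L\eta-\Xi_L\eta'\|,\qquad\bar f_L=\sup_{\eta,\eta'}f_L(\eta,\eta')\le2.$$
Write $\eta-\eta'=h(\sigma^+-\sigma^-)$, where $\sigma^\pm$ are probability measures and $2h=\|\eta-\eta'\|_{TV}$. Both $q_\eta$ and $q_\eta\Xi_L\eta$ are linear in $\eta$, so
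$$q_\eta(\Xi_L\eta-\Xi_L\eta')=h\,q_{\sigma^+}(\Xi_L\sigma^+-\Xi_L\eta')-h\,q_{\sigma^-}(\Xi_L\sigma^--\Xi_L\eta').$$
Taking norms and integrating,
$$f_L(\eta,\eta')\le\bar f_L\,\|\eta-\eta'\|_{TV}. \tag{16}$$
Applied to $\mu A$ and $\mu'A$, this proves (B5) once we know that $\bar f_L\to0$.

We first check that the laws of $Y_{1:\infty}$ under any $\mathbb P^\sigma$ and $\mathbb P^\eta$ are equivalent. Let $S$ be a $\mathbb P^\eta$-null set of paths. Let $S_n$ be the set of tails $y_{n+1:\infty}$ whose section in $S$ has positive $\lambda^{\otimes n}$ measure. Given the signal and $Y_{n+1:\infty}$, the law of $Y_{1:n}$ is equivalent to $\lambda^{\otimes n}$. Thus $\mathbb P^\eta(S_n)=0$, and
$$\mathbb P^\sigma(S)\le\mathbb P^\sigma(S_n)\le\|\sigma A^n-\eta A^n\|_{TV}\to0.$$

Conditioning on $Y_1$ shows that $\bar f_{L+1}\le\sup_{\mathcal K\times\mathcal K}f_L$. By relative compactness, it suffices to prove that $f_{L_n}(\sigma^n,\eta^n)\to0$ whenever $L_n\to\infty$, and $\sigma^n\to\sigma$ and $\eta^n\to\eta$ in total variation. We have
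$$f_{L_n}(\sigma^n,\eta^n)\le2\|\sigma^n-\sigma\|_{TV}+f_{L_n}(\sigma,\sigma^n)+f_{L_n}(\sigma,\eta)+\mathbb E^\sigma\|\Xi_{L_n}\eta-\Xi_{L_n}\eta^n\|.$$
The first two terms tend to zero by (16), and the third by van Handel's theorem. The last integrand is bounded, and tends to zero in $\mathbb P^\eta$-probability by (16). By equivalence it also does so in $\mathbb P^\sigma$-probability. □

### 5.3 Proofs for section 3.3

*Proof of Theorem 2.* Let $\xi$ be $(\alpha,c_W)$-smooth, and apply Lemma 3 with $G=D_\xi^\alpha W$. With (11) this gives $|\hat Q_\xi-G|\le C\tau^{\alpha+1/2}$. Since $D_\lambda\le D_\xi$, every $V\in\mathcal H$ satisfies
$$\|V(y)\|\le\|(D_\lambda+\tau)^{-1/2}\delta_y\|\,\|(D_\lambda+\tau)^{1/2}V\|\le\tau^{-1/2}\ell_\tau(y)\,|V|.$$
So $\|N_\xi(y)\|\le C\tau^\alpha\ell_\tau(y)$ for $\lambda$-almost every $y$. The local errors therefore satisfy $\|d_s\|\le C(\epsilon_1+\tau^\alpha\ell_\tau(Y_s))$ almost surely. Telescoping with (9) gives the bound.

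Next, $\ell_\tau(y)^2=\langle\tau(D_\lambda+\tau)^{-1}\delta_y,\delta_y\rangle\le1$. As $\tau\to0$ this tends to the squared norm of the projection of $\delta_y$ on $\ker D_\lambda$. Functions in $\ker D_\lambda$ are continuous and vanish on the support of $\lambda$, so the limit is zero there.

In the Sobolev case,
$$f(y)^2\le C\|f\|_{L^2}\|f\|_{H_y}\le C\tau^{-1/2}\langle(D_\lambda+\tau)f,f\rangle.$$
By duality $\ell_\tau\le C\tau^{1/4}$. □

*Proof of Theorem 3.* For the first claim let $|\cdot|_*$ be the $L^1$ norm, and for the second the $L^\infty$ norm. Define, respectively,
$$g_n(y)=n^{-1-2\alpha}\cos2\pi ny\qquad\text{or}\qquad g_n(y)=n^{-3/2-2\alpha}\sum_{l=n}^{2n-1}\cos2\pi ly.$$
The measure $g\,dy$ has squared embedding norm $\sum_l\sigma_l|\hat g(l)|^2$. In both cases, direct computation shows that the series in (10) for $g_n$ is bounded uniformly in $n$, and that
$$\|g_n\|_\infty\le n^{-1/2},\qquad\|g_n\,dy\|\le C_0n^{-2-2\alpha},\qquad|g_n|_*\ge\tfrac12\left(n^{-2-2\alpha}\right)^\gamma.$$
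For $j\ge1$ put $h_j=2^{-j-1}g_{n_j}$ and $\epsilon^{(j)}=C_0n_j^{-2-2\alpha}$. Because $\psi(\epsilon)=o(\epsilon^\gamma)$, we can choose $n_1<n_2<\cdots$ so that
$$|h_j|_*\ge4j\,\psi(\epsilon^{(j)}),\qquad|h_{j+1}|_*\le|h_j|_*/3.$$
For any signs $s_j$, the function $v=\sum_js_jh_j$ is in $\mathcal V_\alpha$. For every such $v$ the observations are independent and uniform, so their law does not depend on the signs.

We choose the signs inductively. Given $v_{j-1}=\sum_{i<j}s_ih_i$, let $\hat B_j$ be a finitely supported approximation of the kernel $(1+xv_{j-1}(y))\,dy$ with error at most $\epsilon^{(j)}/2$. Since $\sum_{i\ge j}\|h_i\,dy\|\le\epsilon^{(j)}/2$, this input satisfies (B2) whatever the remaining signs are.

Run the procedure on $(\hat B_j,\epsilon^{(j)})$, and let $T_t=\hat\mu_t\{1\}-\hat\mu_t\{-1\}$. For each $t$,
$$\sum_{s=\pm1}\left|T_t-v_{j-1}(Y_t)-s\,h_j(Y_t)\right|_*\ge2|h_j|_*.$$
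So for one of the two signs, the corresponding term has upper limit at least $|h_j|_*$ as $t\to\infty$. Call that sign $s_j$.

The later terms of $v$ change this quantity by at most $\sum_{i>j}|h_i|_*\le|h_j|_*/2$. Finally, $\|\hat\mu_t-\mu_t\|=|T_t-v(Y_t)|/\sqrt2$. The upper limit of the error is therefore at least $|h_j|_*/(2\sqrt2)\ge j\,\psi(\epsilon^{(j)})$. □
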